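# Parallel Bayesian Optimization Under Arbitrary Gaussian Priors: Near-Linear Speedup for Optimal Solutions and Almost None for Satisficing Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel evaluation and satisficing are two standard ways to shorten a Bayesian optimization (BO) campaign. We determine how much time parallel workers can be guaranteed to save under each goal, by comparing them with the best sequential policy for the same Gaussian prior on $K$ points. For the optimal solution, the speedup is always nearly linear. If a sequential policy finds the optimum with probability $p$ in $n$ evaluations, then $O(\alpha^{-2}\log K)$ batches of $n$ evaluations find it with probability at least $p-\alpha$. This holds for every mean, kernel and noise level, and the dependence on $K$ is nearly optimal. The proof rests on a dimension-free inequality between adaptive and non-adaptive Gaussian experiments. For satisficing solutions, the corresponding statement fails. We construct a centered prior with an additive kernel and $\log K=\operatorname{polylog}(n)$ on which one worker finds a satisficing point in $n$ steps, whereas any polynomial number of workers needs $n/\operatorname{polylog}(n)$ rounds. Both results cover synchronous and asynchronous workers.

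## 1. Introduction

Bayesian optimization places a Gaussian process prior on an expensive black-box function and uses the posterior to choose evaluations [2]. When one evaluation takes weeks, the scarce resource is elapsed time. One remedy is to run $M$ workers in parallel. Another is to accept a satisficing solution, which takes less information to identify than the optimum [3, 4]. Song and Jiang [1] combine the two and bound the regret in terms of a rate-distortion target. Their bounds contain parallel information ratios that are left unestimated, so the underlying question remains open: *if one worker can solve a problem in time $n$, can $M$ workers solve it in time close to $n/M$?*

The existing theory of parallel BO compares upper bounds. Desautels et al. [5] and Kandasamy et al. [6] show that, after an initialization phase, batch algorithms obey nearly the same information-gain bounds as their sequential versions. Sugiura et al. [7] give a simple regret bound of this kind that is free of $M$. Takeno and Iwazaki [8] remove the initialization in the frequentist setting at an additive cost. These bounds can be far above the performance of a good sequential policy on a given prior, and they are vacuous when the information gain grows linearly over the available budget. Nearly instance-optimal algorithms with few rounds are known for frequentist linear bandits [9] and for adaptive submodular objectives [10]. Neither result covers the comparison with the best policy for a correlated Gaussian prior. In the other direction, lower bounds in the style of Nemirovski [11] hide a chain of directions in the solution, and give a number of rounds that is at most polynomial in the dimension.

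In this work, we answer the question for both goals, and the answers are opposite. The main contributions are as follows.

(i) At the algorithmic level, we give a reduction that parallelizes any sequential policy. It runs the policy on a posterior sample and evaluates all the visited points as one batch.

(ii) For optimal solutions, we prove that $R$ batches reproduce the joint law of the sequential recommendation and the optimum to within $7\sqrt{(\ln K)/R}$ in total variation (Theorem 1). The result extends to every log-concave learning target, with its information rate in place of $\ln K$. Theorem 2 gives a high-confidence version.

(iii) For satisficing solutions, we prove that the best possible speedup can be polylogarithmic even with far more workers than sequential evaluations (Theorem 3). The number of rounds needed can be exponential in a power of $\ln K$.

Several ideas come from earlier work. Building a batch by simulating a sequential policy was proposed as a heuristic by Azimi et al. [12]. In the random oracle model, Mahmoody et al. [13] use simulation followed by parallel queries to break time-lock puzzles. That model also shows a similar contrast: proofs of sequential work exist [14, 15], but cannot have unique outputs [16]. Our hard prior is a Gaussian adaptation of the tree construction of Cohen and Pietrzak [15]. The cryptographic parallelization arguments rely on a party that reads only a few oracle values, which has no counterpart for the maximizer of a Gaussian vector. We use convexity instead.

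The rest of this article is organized as follows. Section 2 formulates the problem, and Section 3 recalls the background. Section 4 presents the reduction, and Section 5 states the main results. Section 6 shows that the number of batches is nearly optimal, and Section 7 concludes. The proofs for Section 5 are in the appendix.

## 2. Problem formulation

Let $\mathcal X$ be a set of $K\ge2$ points and let $f\sim\mathcal{GP}(\mu,\kappa)$, with arbitrary known mean and kernel. An evaluation at $x_t$ returns

$$y_t=f(x_t)+\eta\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are independent $N(0,1)$ variables and $\eta\ge0$. The optimal solution $x_*$ is the maximizer of $f$, with ties broken by a fixed order. For a tolerance $\Delta>0$, the satisficing set is

$$S_\Delta=\{x\in\mathcal X: f(x)\ge f(x_*)-\Delta\}.$$

A *sequential policy* makes $n$ evaluations, each chosen from the previous results, and then recommends a point $\hat x$. A *synchronous policy* with $M$ workers and $R$ rounds chooses up to $M$ points per round from the results of earlier rounds, and then recommends a point. Policies may be randomized, and their computation time is not counted.

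In the *asynchronous* setting, a worker receives a new point whenever it becomes free. We assume that the durations are independent of $f$ and of the noise, and lie in $[1,\Theta]$. Two observations transfer our results to this setting.

- A fixed batch of $n$ points is completed in time $\Theta\lceil n/M\rceil$.
- At most $M$ evaluations start during $[r-1,r)$, and they depend only on evaluations started before $r-1$. An asynchronous policy that stops at time $R$ can therefore be simulated in $R$ synchronous rounds.

We state all results in terms of rounds. Entropy $\mathbb H$ and mutual information $\mathbb I$ are measured in nats, and $C$ denotes an absolute constant.

## 3. Bayesian optimization revisited

*3.1 Gaussian process regression*

Write $f(x)=\mu(x)+\langle\phi_x,z\rangle$ with $z$ standard Gaussian, and put $w=(z,\varepsilon_1,\dots,\varepsilon_n)$. By (1), evaluation $t$ reveals a linear functional $\langle v_t,w\rangle$, where $v_t$ is determined by $t$ and $x_t$. Let $E_t=\operatorname{span}(v_1,\dots,v_t)$, and let $\Pi_E$ denote the orthogonal projection onto $E$.

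Under any sequential policy, $E_t$ is known before $y_t$ is observed. The posterior of $w$ after $t$ evaluations is

$$N(\Pi_{E_t}w,\ I-\Pi_{E_t}).\tag{2}$$

This is the usual regression formula in geometric form. In particular, every posterior of $f$ is Gaussian.

*3.2 Thompson sampling and learning targets*

Thompson sampling draws a function from the posterior and acts as if it were $f$. Its information-theoretic analysis charges each step to the information gained about $x_*$ [17], or about a more general target [3, 4].

A *target* is a random variable $\tilde x$ with finitely many values that is independent of everything else given $f$. We call it *log-concave* if $\pi_i(f)=\mathbb P(\tilde x=i\mid f)$ is a log-concave function of $f\in\mathbb R^K$ for each $i$. There are three examples of interest.

- The optimum $x_*$ is log-concave, because $\{f:x_*=i\}$ is convex.
- The pair $(x_*,S_\Delta)$ is log-concave for the same reason.
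- The Blahut-Arimoto target for the distortion $f(x_*)-f(x)$ has the form $\pi_i(f)=q_ie^{\beta f(i)}/\sum_jq_je^{\beta f(j)}$, which is log-concave. We make no claim for the squared distortion used in [1].

## 4. Parallel Bayesian optimization by rehearsal

Fix a sequential policy $\mathcal A$ with $n$ evaluations. It may be a practical heuristic or the Bayes-optimal policy. A *rehearsal* draws $g$ from the current posterior and runs $\mathcal A$ from its initial state on $g$, with simulated noise. It uses no real evaluations. Algorithm 1 evaluates the rehearsed points on the real function and repeats.

---

**Algorithm 1** Rehearsal-based parallel BO

---

**Input:** the prior, a sequential policy $\mathcal A$, the number of batches $R$, the number of workers $M$

1: **for** $r=1,\dots,R$ **do**

2: &emsp; Sample $g_r$ from the posterior given all real evaluations so far

3: &emsp; Run $\mathcal A$ on $g_r$, and record its points $x_{r,1},\dots,x_{r,n}$ and its recommendation $\hat x_r$

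4: &emsp; Evaluate $f$ at $x_{r,1},\dots,x_{r,n}$ using the $M$ workers

5: **end for**

6: **return** $\hat x_{\rm par}=\hat x_r$ for a uniformly random $r\in\{1,\dots,R\}$

---

The algorithm takes $R\lceil n/M\rceil$ rounds. Its computation consists of $R$ posterior samples and $R$ simulated runs of $\mathcal A$. It does not need to know the target.

## 5. Theoretical analysis

*5.1 Analysis for optimal solutions*

A rehearsed batch is adapted to the wrong function, so it could be uninformative even when the real run of $\mathcal A$ is very informative. We show that this cannot happen for a log-concave target. The first lemma is a Gaussian analogue of the bound on the maximum of a log-concave density in terms of its entropy [18].

**Lemma 1.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $\nu$ be a probability measure with a bounded log-concave density $q$ with respect to $\gamma$. If $U\sim\nu$, then for every $u\in\mathbb R^m$,

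$$\ln q(u)\le\langle\mathbb EU,u\rangle+\mathrm{KL}(\nu\|\gamma)+m-\mathbb E\|U\|^2.\tag{3}$$

The slope in (3) is the mean of $\nu$, and means commute with projections. One fixed vector therefore controls the likelihood ratio on every subspace that an adaptive policy might choose.

For a Gaussian law $P$ of $f$, let $G(P)$ be the expected information about $\tilde x$ supplied by one rehearsed batch. That is, compute $\mathbb I(\tilde x;y_1,\dots,y_n)$ for each fixed sequence of points, and average over the law of the sequence chosen by $\mathcal A$ when $f\sim P$.

**Lemma 2.** Let $f\sim P$, let $\tilde x$ be log-concave with $p_i=\mathbb P(\tilde x=i)$, and let $\mathcal D$ be the complete record of a real run of $\mathcal A$ on $f$. For $p_i>0$, put $Z_i=\mathbb P(\tilde x=i\mid\mathcal D)/p_i$. Then

$$\sum_ip_i\,\mathbb E(1-Z_i)_+^2\le39\,G(P).\tag{4}$$

Consequently,

$$\mathrm{TV}\big(\mathrm{Law}(\tilde x,\mathcal D),\ \mathrm{Law}(\tilde x)\otimes\mathrm{Law}(\mathcal D)\big)\le7\sqrt{G(P)}.\tag{5}$$

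Pinsker's inequality gives (5) with the information of the *adaptive* experiment on the right. Lemma 2 replaces it by the information of a *non-adaptive* experiment, with no dependence on $K$, $n$ or $\eta$.

**Theorem 1.** (Parallelization of any sequential policy) Let $\hat x_{\rm seq}$ be the recommendation of $\mathcal A$ when run on $f$. For every Gaussian prior, every $\eta\ge0$ and every log-concave target $\tilde x$,

$$\mathrm{TV}\big(\mathrm{Law}(\tilde x,\hat x_{\rm par}),\ \mathrm{Law}(\tilde x,\hat x_{\rm seq})\big)\le7\sqrt{\frac{\mathbb I(\tilde x;f)}{R}}.\tag{6}$$

In particular,

$$\mathbb P(\hat x_{\rm par}=x_*)\ge\mathbb P(\hat x_{\rm seq}=x_*)-7\sqrt{\frac{\mathbb H(x_*)}{R}}.\tag{7}$$

Since $\mathbb H(x_*)\le\ln K$, any $M\le n$ workers match the sequential success probability to within $\alpha$ in time $O\big((n/M)\,\alpha^{-2}\ln K\big)$. The same holds for every $[0,1]$-valued loss of $(\hat x,x_*)$, such as the indicator that $\hat x$ is far from $x_*$. Small error probabilities are preserved up to a constant factor.

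**Theorem 2.** (High confidence) Suppose that $\mathbb P(\hat x_{\rm seq}\ne x_*)\le\delta$, where $0<\delta<1$. After $R\ge312\ln^2(K/\delta)$ batches of Algorithm 1, the posterior mode of $x_*$ is wrong with probability at most $8\delta$.

*5.2 Analysis for satisficing solutions*

A satisficing point takes at most $\ln K$ nats to specify, so one might expect (7) to hold with "$\in S_\Delta$" in place of "$=x_*$". We now construct a prior on which it fails badly. Its kernel is the weighted overlap kernel for categorical variables,

$$\kappa(x,x')=\sum_l\omega_l\mathbf 1\{x^{(l)}=x'^{(l)}\},\qquad\omega_l>0,\quad\sum_l\omega_l=1,\tag{8}$$

so $f$ is a sum of independent effects of the individual variables. All the difficulty lies in the feasible set $\mathcal X$.

Fix integers $B\ge2$, $h\ge1$ and $M\ge1$. For a large absolute constant $C_0$, put

$$N=B^h,\qquad\lambda=\lceil C_0h^2\ln(NM)\rceil,\qquad k=2\lambda.$$

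A *label* is an element of $\{\pm1\}^\lambda$. Take $k$ copies of the ordered $B$-ary tree of depth $h$, each with $N$ leaves. We use a sampler in the sense of [19] to turn one label into one leaf of each tree.

**Lemma 3.** There are maps $\ell_1,\dots,\ell_k$ from labels to leaves with the following property. For any sets of leaves $A_1,\dots,A_k$ with $|A_j|\le N/16$, at most $2N$ labels $c$ satisfy $\ell_j(c)\in A_j$ for at least $k/2$ values of $j$.

*Keys and scores.* There are three kinds of *keys*.

- An internal key consists of a tree, an internal node of it, and a label for each child of the node.
- A leaf key consists of a tree, a leaf of it, and a label for each left sibling of each node on the path to the leaf, including the leaf itself.
- A challenge key is a tuple of $k$ labels.

Each key $a$ has its own array of independent standard Gaussians $\theta_a(i,\pm1)$, $1\le i\le\lambda$. The *score* of a label $s$ at $a$ is

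$$\varphi_a(s)=\frac{\sqrt\pi}{\lambda}\sum_{i=1}^\lambda\theta_a(i,s_i),$$

normalized so that $\mathbb E\max_s\varphi_a(s)=1$.

*The feasible set.* An *opening* of a leaf assigns labels to the root and to all children of the internal nodes on the path to that leaf. It determines a key and a label at each of the $h+1$ nodes of the path. A *certificate* consists of a label $c$ and, for each tree $j$, an opening of the leaf $\ell_j(c)$.

We record a certificate in *slots*, each holding a key and a label. The challenge slot has weight $1$. It holds the key $(\rho_1,\dots,\rho_k)$ formed by the root labels, together with the label $c$. For each tree and each level $0,\dots,h$, a slot of weight $1/k$ holds the key and label of the path node at that level. The weights sum to $h+2$.

Each slot also has a *blank* entry, consisting of one extra key with its own array and the all-ones label. A *probe* has one slot filled with any non-blank key belonging to that slot and any label, and all other slots blank. Let $\mathcal X$ be the set of certificates and probes, and define

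$$F(x)=\sum_{\text{slots }(a,s)\text{ of }x}(\text{weight})\cdot\varphi_a(s),\qquad f=\frac F\sigma,\qquad\sigma^2=\frac\pi\lambda\Big(1+\frac{h+1}k\Big)\le\frac{2\pi}\lambda.\tag{9}$$

Regard a slot holding $(a,s)$ as $\lambda$ categorical variables with values $(a,s_1),\dots,(a,s_\lambda)$. Then $f$ is centered and has a kernel of the form (8). A certificate contains $J=k(hB+1)+1$ labels, and $\ln K\le C\lambda J$. Put $Q=NMJ$.

**Lemma 4.** If $\eta\le1$, a sequential policy with at most $CN\lambda^6$ evaluations recommends a point with $F(\hat x)\ge h+2-0.02$, with probability at least $1-2/Q^2$.

**Lemma 5.** Let $\eta\ge0$, and consider any policy with $M$ workers and $R\le N/16$ rounds. With probability at least $1-5/Q^2$, every point that it evaluates or recommends has $F(x)\le h+2-0.09$.

A high score requires good openings at leaves that are selected only after the root labels are fixed. The leaves that can be opened well under one root must have been processed in distinct rounds.

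**Theorem 3.** (Satisficing can be inherently sequential) For all $B\ge2$, $h\ge1$ and $M\ge1$, with $N=B^h$, there are a centered prior with kernel (8) and a tolerance $\Delta>0$ such that

$$\ln K\le CBh^5\ln^2(NM)$$

and the following hold for every $\eta\in[0,1]$.

(i) A sequential policy with $n\le CN\big(h^2\ln(NM)\big)^6$ evaluations has $\hat x_{\rm seq}\in S_\Delta$ with probability at least $1-1/(NM)$.

(ii) Any policy with $M$ workers and at most $N/16$ rounds evaluates or recommends a point of $S_\Delta$ with probability at most $1/(NM)$.

(iii) The recommendation of any such parallel policy satisfies

$$\mathbb Ef(\hat x)\le\Big(1-\frac1{20(h+2)}\Big)\mathbb Ef(\hat x_{\rm seq}).$$

**Corollary 1.**

(a) With $B=2$ and $M=N^c$ for any constant $c\ge2$, the best possible speedup is $\operatorname{polylog}(n)$. Finding a satisficing point takes $\exp\big(\Omega((\ln K)^{1/7})\big)$ rounds, although $M\gg n$.

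(b) With $h$ fixed, $M=N^2$ and $B\to\infty$, exceeding the fraction $1-1/(20(h+2))$ of the sequential expected value takes $(\ln K)^{h-o(1)}$ rounds.

(c) Over $T=M\lfloor N/16\rfloor$ evaluations, one worker can keep the expected number of non-satisficing evaluations below $n+1$. With synchronous batches of size $M$, this number is at least $T-1$.

The quantity in (c) is a lenient regret in the sense of [20]. For $B=2$, parallel evaluation multiplies it by $M$, up to logarithmic factors. Theorem 3 applies to every parallel method, including those of [1] and [5–8].

## 6. Case study: the number of batches

The factor $\ln K$ in Theorem 1 is nearly necessary. This follows from a standard chain construction.

**Proposition 1.** For all positive integers $h$ and $\lambda$, there is a centered Gaussian prior on $K=2^{h\lambda}$ points with the following properties when $\eta=0$. A sequential policy with $2h\lambda$ evaluations finds $x_*$ with probability at least $0.9$. Any policy with $M$ workers and fewer than $h$ rounds finds it with probability at most $0.1+hM2^{-\lambda}$.

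*Proof.* For labels $s_1,\dots,s_h\in\{\pm1\}^\lambda$, put

$$f(s_1,\dots,s_h)=\sum_{j=1}^h\zeta^j\langle\theta(s_1,\dots,s_{j-1}),s_j\rangle,$$

where the $\theta(\cdot)$ are independent standard Gaussian vectors. Define $s_j^\circ=\operatorname{sign}\theta(s_1^\circ,\dots,s_{j-1}^\circ)$. As $\zeta\downarrow0$, with probability tending to one, $x_*=s^\circ$ and each successive digit of $s^\circ$ is found by comparing two evaluations. Fix $\zeta$ so that this probability is at least $0.9$.

Let each evaluation reveal all the vectors that it involves, and count the recommendation as one more round. Suppose that, for each $t<r$, no point of round $t$ begins with $s_1^\circ,\dots,s_t^\circ$. Then the vector defining $s_r^\circ$ is unrevealed before round $r$. So some point of that round begins with $s_1^\circ,\dots,s_r^\circ$ with probability at most $M2^{-\lambda}$. Summing over $r\le h$ proves the claim. ∎

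*6.1 Results and discussion*

Taking $\lambda=\lceil\log_2(10hM)\rceil$ shows that $\Omega\big(\ln K/\ln(M\ln K)\big)$ batches can be necessary for the optimum. Theorem 1 shows that $O(\ln K)$ batches of size $n$ always suffice. For optimal solutions, no Gaussian prior is therefore much more sequential than this chain.

The two main theorems also identify the source of the difficulty in satisficing. Applying (6) to the target $(x_*,S_\Delta)$ shows that $O\big(\alpha^{-2}\mathbb H(x_*,S_\Delta)\big)$ batches match any sequential probability of satisficing to within $\alpha$. The number of batches is thus controlled by the entropy of the *whole* satisficing set. By Corollary 1(a), this entropy cannot be replaced by any polynomial in the information needed to name *one* satisficing point. In particular, it cannot be replaced by the rate-distortion function, which is at most $\ln K$.

## 7. Conclusions

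Under every Gaussian prior, the search for the optimal solution admits a nearly linear speedup with an arbitrarily small loss in success probability. The search for a satisficing solution can admit almost no speedup, even for a centered additive prior.

The hard feasible set is specially constructed, and we do not claim that common applications resemble it. The relative loss of value in Theorem 3 is of order $1/h$, so attaining a fraction $1-\alpha$ of the sequential value can require $(\ln K)^{\Omega(1/\alpha)}$ batches. Whether $(\ln K)^{O(1/\alpha)}$ batches always suffice for centered priors remains open.

## Appendix. Proofs

*A.1. Proofs for optimal solutions*

We use two classical facts. Marginals of log-concave functions are log-concave [21]. A probability measure with a log-concave density with respect to the standard Gaussian has covariance at most $I$ [22].

**Proof of Lemma 1.** We may assume that $q(u)>0$. For $0<s<1$, let $\nu_s$ be the law of $U_s=(1-s)U+su$. Log-concavity and the Gibbs variational inequality give

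$$(1-s)\,\mathrm{KL}(\nu\|\gamma)+s\ln q(u)\le\mathbb E\ln q(U_s)\le\mathrm{KL}(\nu_s\|\gamma).$$

The differential entropy of $U_s$ is that of $U$ plus $m\ln(1-s)$. Hence

$$\mathrm{KL}(\nu_s\|\gamma)=\mathrm{KL}(\nu\|\gamma)-m\ln(1-s)+\tfrac12\big(\mathbb E\|U_s\|^2-\mathbb E\|U\|^2\big).$$

Subtract $\mathrm{KL}(\nu\|\gamma)$, divide by $s$, and let $s\downarrow0$. ∎

**Proof of Lemma 2.** Use the representation of Section 3.1, and discard the values $i$ with $p_i=0$.

*Step 1: a fixed subspace.* Given $\tilde x=i$, the vector $w$ has the bounded log-concave density $\pi_i/p_i$ with respect to the standard Gaussian. Let $b_i$ be its mean and $I-\Gamma_i$ its covariance. Then $\Gamma_i\succeq0$, and the law of total variance gives

$$\sum_ip_i\Gamma_i=\sum_ip_ib_ib_i^\top.\tag{10}$$

For a fixed subspace $E$, let $q_{i,E}$ be the density of $\Pi_Ew$ given $\tilde x=i$, with respect to the standard Gaussian on $E$. It is bounded and log-concave. Let $\mathrm{KL}_i(E)$ be the corresponding relative entropy, and set

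$$\psi_i(E)=\mathrm{KL}_i(E)+\operatorname{tr}(\Pi_E\Gamma_i).$$

The function $\psi_i$ vanishes at $\{0\}$. It is nondecreasing in $E$, by data processing and because $\Gamma_i\succeq0$. Lemma 1 gives

$$\ln q_{i,E}(u)\le\langle b_i,u\rangle-\|\Pi_Eb_i\|^2+\psi_i(E),\qquad u\in E.\tag{11}$$

A law with mean $b$ has relative entropy at least $\|b\|^2/2$ from the standard Gaussian, so $\|\Pi_Eb_i\|^2\le2\,\mathrm{KL}_i(E)$. Together with (10), this yields

$$\sum_ip_i\psi_i(E)\le3\sum_ip_i\mathrm{KL}_i(E)=3\,\mathbb I(\tilde x;\Pi_Ew).$$

Evaluating a fixed sequence of points reveals exactly $\Pi_Ew$ for the corresponding subspace $E$. Averaging over the law of $E_n$ therefore gives

$$\sum_ip_i\,\mathbb E\psi_i(E_n)\le3G(P).\tag{12}$$

*Step 2: the adaptive run.* Fix $i$ and omit it from the notation. Let $\mathcal F_t$ be generated by the internal randomness of $\mathcal A$ and its first $t$ evaluations. By (2), the martingale $L_t=\mathbb P(\tilde x=i\mid\mathcal F_t)/p_i$ equals $q_{E_t}(\Pi_{E_t}w)$. It has $L_0=1$ and $L_n=Z_i$. Put

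$$X_t=\langle b,\Pi_{E_t}w\rangle,\qquad V_t=\|\Pi_{E_t}b\|^2,\qquad\psi_t=\psi(E_t).$$

Both $V_t$ and $\psi_t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increment $X_t-X_{t-1}$ is $N(0,V_t-V_{t-1})$. Hence $\exp(2X_t-2V_t)$ is a martingale with mean one.

Let $\tau=\max\{t\le n:\psi_t\le\ln2\}$. This is a stopping time, because $\psi_t$ is predictable and nondecreasing. Define

$$W=L_\tau e^{-\psi_\tau},\qquad\xi=e^{\psi_\tau}-1.$$

Then $0\le\xi\le\min\{1,\psi_n/\ln2\}$. By (11), $W\le\exp(X_\tau-V_\tau)$. Optional stopping for the two martingales gives

$$\mathbb EW^2\le1,\qquad\mathbb E[W(1+\xi)]=1.$$

It follows that

$$\begin{aligned}\mathbb E(1-W)^2&\le2(1-\mathbb EW)=2\,\mathbb E\xi+2\,\mathbb E[(W-1)\xi]\\&\le2\,\mathbb E\xi+\tfrac12\mathbb E(1-W)^2+2\,\mathbb E\xi^2,\end{aligned}$$

so $\mathbb E(1-W)^2\le8\,\mathbb E\xi$. On $\{\tau=n\}$ we have $Z_i\ge W$, and Markov's inequality gives $\mathbb P(\tau<n)\le\mathbb E\psi_n/\ln2$. Therefore

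$$\mathbb E(1-Z_i)_+^2\le\frac9{\ln2}\,\mathbb E\psi_i(E_n).$$

Summing with weights $p_i$ and using (12) proves (4), since $27/\ln2<39$.

Finally, $Z_i$ is the density of the joint law of $(\tilde x,\mathcal D)$ with respect to the product law. The distance in (5) thus equals $\sum_ip_i\mathbb E(1-Z_i)_+$, and the Cauchy-Schwarz inequality completes the proof. ∎

**Proof of Theorem 1.** Let $\mathcal H_r$ be the history of Algorithm 1 before rehearsal $r$, and let $P_r$ be the corresponding Gaussian posterior. Given $\mathcal H_r$, the target still has the conditional probabilities $\pi_i(f)$, and rehearsal $r$ is independent of $(f,\tilde x)$. The chain rule and data processing give

$$\sum_{r=1}^R\mathbb EG(P_r)=\mathbb I(\tilde x;\mathcal H_{R+1})\le\mathbb I(\tilde x;f).\tag{13}$$

For the analysis only, run $\mathcal A$ on $f$ with fresh noise and randomness, obtaining $\hat x_{\rm seq}$. Given $\mathcal H_r$, the point $\hat x_r$ has the same law as $\hat x_{\rm seq}$ and is independent of $\tilde x$. Apply (5) to $P_r$ and average over $\mathcal H_r$:

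$$\mathrm{TV}\big(\mathrm{Law}(\tilde x,\hat x_r),\ \mathrm{Law}(\tilde x,\hat x_{\rm seq})\big)\le7\sqrt{\mathbb EG(P_r)}.$$

Averaging over $r$ and using (13) with Jensen's inequality proves (6). Taking $\tilde x=x_*$ gives (7). ∎

**Proof of Theorem 2.** Take $\tilde x=x_*$. Fix a Gaussian law $P$, and put $\delta_i=\mathbb P(\hat x_{\rm seq}\ne i\mid x_*=i)$. Then

$$\mathbb E\big[(1-Z_i)\mathbf 1\{\hat x_{\rm seq}\ne i\}\big]=\mathbb P(\hat x_{\rm seq}\ne i)-\delta_i.$$

For all but at most one $i$, we have $\mathbb P(\hat x_{\rm seq}\ne i)\ge1/2$, and hence $\mathbb E(1-Z_i)_+^2\ge(1/2-\delta_i)_+^2\ge1/4-\delta_i$. By (4),

$$1-\max_ip_i\le4\,\mathbb P(\hat x_{\rm seq}\ne x_*)+156\,G(P).$$

Let $\epsilon_r$ be the error probability of the posterior mode given $\mathcal H_r$, and let $H_r=\mathbb H(x_*\mid\mathcal H_r)$. Applying the last display to $P_r$ and averaging gives

$$\epsilon_r\le4\delta+156(H_r-H_{r+1}).$$

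Suppose that $\epsilon_{R+1}>8\delta$. Since $\epsilon_r$ is nonincreasing, we get $H_r-H_{r+1}\ge\epsilon_r/312$ for all $r\le R$. Fano's inequality gives $H_r\le\epsilon_r\ln(eK/\epsilon_r)\le\epsilon_r\ln(K/\delta)$. Thus

$$H_{R+1}\le(\ln K)\exp\Big(-\frac R{312\ln(K/\delta)}\Big)\le\delta.$$

But $1-\max_ip_i$ is at most the entropy of $p$, so $\epsilon_{R+1}\le H_{R+1}$. This is a contradiction. ∎

*A.2. Proofs for satisficing solutions*

Put

$$\delta=\frac1{100(h+2)},\qquad\chi=\exp\Big(-\frac{\lambda\delta^2}{2\pi}\Big).$$

Since $\ln Q\le C\big(\ln(NM)+\ln C_0\big)$, we can choose $C_0$ so that $\chi\le Q^{-4}$. Each score is $N(0,\pi/\lambda)$, and $\max_s\varphi_a(s)$ is a $\sqrt{\pi/\lambda}$-Lipschitz function of the array. By Gaussian concentration, for a fixed key $a$ and label $s$, each of the events

$$\max_{s'}\varphi_a(s')>1+\delta,\qquad\max_{s'}\varphi_a(s')<1-\delta,\qquad\varphi_a(s)\ge0.8\tag{14}$$

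has probability at most $\chi$. We say that $s$ *fits* $a$ if $\varphi_a(s)\ge0.8$.

**Proof of Lemma 3.** Choose all the leaves $\ell_j(c)$ independently and uniformly. For fixed sets $A_j$, a given label has at least $k/2$ hits with probability at most $2^k16^{-k/2}=2^{-k}$. The probability that $2N+1$ labels do so is at most $(2^{\lambda-k})^{2N+1}<2^{-kN}$. There are at most $2^{kN}$ choices of the sets, so some choice of the maps works for all of them. ∎

**Proof of Lemma 4.** We first describe how to process one key $a$. Consider two probes with key $a$ whose labels differ only in digit $i$. By (9), their values of $f$ differ by a known multiple of $\theta_a(i,1)-\theta_a(i,-1)$, and the multiplier is at least $1/(k\sqrt{2\lambda})$.

Evaluate each of the two probes $16k^2\lambda^2$ times. This estimates $\theta_a(i,1)-\theta_a(i,-1)$ with a Gaussian error of variance at most $1/(4\lambda)$, which exceeds $\delta/2$ in absolute value with probability at most $2\chi$. Choose each digit by the sign of its estimate. If all errors are at most $\delta/2$, the chosen label has score at least $\max_s\varphi_a(s)-\delta$.

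Traverse each tree from left to right, with children before parents. When a node is reached, all labels in its key have already been chosen. Process that key to label the node. Then process the challenge key formed by the $k$ root labels, obtaining $c$. Recommend the certificate consisting of $c$ and the stored openings of the leaves $\ell_j(c)$.

At most $2Nk+1\le Q$ keys are processed, using at most $CN\lambda^6$ evaluations. Each key is determined before its array affects any observation, so (14) applies to it. With probability at least $1-Q(1+2\lambda)\chi\ge1-2/Q^2$, all chosen labels score at least $1-2\delta$. In that case $F(\hat x)\ge(h+2)(1-2\delta)=h+2-0.02$. ∎

**Proof of Lemma 5.** Strengthen the policy by revealing, at the end of each round, the complete arrays of all keys in its submitted points. It can simulate its observations from these. Count the recommendation as a submission in round $R+1$. At most $Q$ keys and $Q$ labels are submitted in total, where the labels inside keys also count as submitted.

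Let $t(a)$ and $t(s)$ be the first rounds in which a key $a$ and a label $s$ are submitted. Listed in order of first submission, the arrays are independent and standard Gaussian. Each is also independent of all submissions up to and including its own round, and of all arrays revealed earlier.

Call an opening *valid* if the label at each node of its path fits the key at that node. For a submitted challenge key $a_0=(\rho_1,\dots,\rho_k)$, let $A_j(a_0)$ be the set of leaves of tree $j$ that have a valid opening with root label $\rho_j$, all of whose keys were submitted before round $t(a_0)$. These sets are determined before the array of $a_0$ is revealed.

*Step 1: four likely events.*

(a) Every submitted key has maximal score at most $1+\delta$. By (14), this fails with probability at most $Q\chi$.

(b) No label fits two distinct submitted keys. For two independent arrays, $(\varphi_a+\varphi_{a'})/\sqrt2$ has the law of a single score function. A common fit would make its maximum at least $0.8\sqrt2>1+\delta$. The failure probability is at most $Q^2\chi$.

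(c) If a submitted label $s$ fits a submitted key $a$, then $t(a)<t(s)$. The at most $Q$ labels with $t(s)\le t(a)$ are independent of the array of $a$. The failure probability is at most $Q^2\chi$.

(d) If a submitted challenge key $a_0$ has $|A_j(a_0)|\le N/16$ for all $j$, then every label $c$ fitting $a_0$ has $\ell_j(c)\in A_j(a_0)$ for fewer than $k/2$ values of $j$. By Lemma 3, at most $2N$ labels have to be excluded, and they are determined before the array of $a_0$ is revealed. The failure probability is at most $2NQ\chi$.

All four events hold with probability at least $1-5Q^2\chi\ge1-5/Q^2$. Assume that they do.

*Step 2: valid openings are built from the bottom up.* Consider a valid opening whose keys and root label have all been submitted. The label of each non-root path node occurs in the key of its parent. By (c), the first submission rounds of the keys therefore strictly decrease from the root to the leaf, and the root key is submitted strictly before the root label. This has two consequences.

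- The leaf key is submitted strictly before the label of any node on the path.
- If a submitted certificate has challenge key $a_0$, label $c$ and a valid opening in tree $j$, then $\ell_j(c)\in A_j(a_0)$. This is because $t(\rho_j)\le t(a_0)$.

*Step 3: at most one leaf per round.* Let $v$ and $v'$ be leaves in $A_j(a_0)$, with $v$ to the left of $v'$. Fix valid openings that witness their membership, with leaf keys $a$ and $a'$.

The two openings have the same root label. By (b), they have the same root key, and hence the same labels at the children of the root. Repeating this argument shows that they have the same key at the deepest common ancestor of $v$ and $v'$.

Let $s$ be the label that this key assigns to the child leading to $v$. That child is a left sibling of the child leading to $v'$, so $s$ occurs in $a'$. By Step 2,

$$t(a)<t(s)\le t(a').$$

Distinct leaves of $A_j(a_0)$ thus have keys first submitted in distinct rounds, all earlier than $t(a_0)\le R+1$. Hence $|A_j(a_0)|\le R\le N/16$.

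*Step 4: the value of a submitted point.* We claim that in every submitted point, the slots whose labels do not fit have total weight at least $1/2$.

In a probe, the blank slots have total weight at least $h+1$. None of them fits, by (c), since a blank key is always submitted together with its label.

In a certificate, the claim is immediate if the challenge label does not fit. If it does fit, Step 3 and (d) show that $\ell_j(c)\notin A_j(a_0)$ for more than $k/2$ trees. By Step 2, each of these trees has a slot of weight $1/k$ that does not fit. This proves the claim.

By (a), every submitted point now satisfies

$$F(x)\le(h+2)(1+\delta)-\tfrac12(0.2)=h+2-0.09.\qquad∎$$

**Proof of Theorem 3.** The size bound follows from $\ln K\le C\lambda J$. Let $F_*=\max_xF(x)$. Gaussian concentration and $\sigma^2\le2\pi/\lambda$ give

$$\mathbb P(|F_*-\mathbb EF_*|>0.02)\le2\chi.$$

Define $\Delta$ by $\sigma\Delta=\mathbb EF_*-(h+2-0.05)$. Except with probability $2\chi$, the satisficing threshold satisfies

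$$h+2-0.07\le F_*-\sigma\Delta\le h+2-0.03.$$

With positive probability, the point of Lemma 4 lies strictly above this threshold, so $\Delta>0$. Parts (i) and (ii) follow from Lemmas 4 and 5, because $7/Q^2\le1/(NM)$.

For (iii), we have $\mathbb E\max_xF(x)^2\le C\sigma^2\ln K\le CJ$. By the Cauchy-Schwarz inequality, the exceptional events of Lemmas 4 and 5 change the expectation bounds by at most $C\sqrt J/Q\le C/\sqrt J$. This is below $0.01$ for large $C_0$. Hence

$$\mathbb EF(\hat x_{\rm seq})\ge h+2-0.03,\qquad\mathbb EF(\hat x)\le h+2-0.08,$$

which gives (iii). ∎

**Proof of Corollary 1.** In (a), $n=O(2^hh^{18})$ and $\ln K=O(h^7)$, while more than $2^h/16$ rounds are necessary. In (b), $B\le\ln K=O(B\ln^2B)$, so $N/16=(\ln K)^{h-o(1)}$. In (c), the sequential policy repeats its recommendation after step $n$, and both bounds follow from Theorem 3(i)–(ii) and $T/(NM)<1$. ∎
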